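\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand\E{\mathbf{E}}
\newcommand\Pb{\mathbf{P}}
\newcommand\bbr{\mathbb{R}}
\newcommand\cG{\mathcal{G}}
\newcommand\cL{\mathcal{L}}
\newcommand\cN{\mathcal{N}}
\newcommand\cV{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}

\title{Improved and efficient estimation in a parametric regression with pulse noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the coefficients of a periodic signal observed on $[0,n]$ in an
Ornstein--Uhlenbeck noise driven by a Brownian motion and symmetric jumps.
All parameters of the noise are unknown and no bounds on them are given.
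The known shrinkage estimates reduce the quadratic risk of least squares by a
quantity of order $n^{-2}$ on bounded parameter sets. We construct an unbiased
estimate which, whenever the noise has jumps, strictly dominates least squares
on the whole space, in every dimension and for every $n$. For a non-constant
basis its gain is of order $n^{-1}$. If the noise is mean reverting and has all
moments, its risk is within a factor $1+O(n^{-1})$ of the minimax risk for a
known noise distribution. Its gain is then asymptotically the largest possible.
\end{abstract}

\vspace*{3mm}\noindent{\bf Keywords} Parametric regression $\cdot$ Improved
estimates $\cdot$ Pulse noise $\cdot$ Ornstein--Uhlenbeck process $\cdot$
Nuisance parameters $\cdot$ Minimax risk

\vspace*{3mm}\noindent{\bf Mathematics Subject Classification (2020)}
62H12 - 62M05 - 62C20

\section{Introduction}\label{sec:1}

The theory of improved estimation goes back to the discovery that the usual
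estimate of a Gaussian mean in dimension three or more is dominated by a
shrinkage rule (James and Stein 1961). Shrinkage was later carried over to
regressions with dependent errors (Fourdrinier and Pergamenshchikov 2007; Konev
and Pergamenchtchikov 2010). Pchelintsev (2011) introduced it in the
continuous time regression with a non-Gaussian Ornstein--Uhlenbeck noise, and
his method has been extended to discrete data and to nonparametric problems
(Konev et al.\ 2014; Pchelintsev and Pergamenshchikov 2017, 2018; Pchelintsev
et al.\ 2019).

This paper shows that a much larger improvement is available in that model,
and finds its exact asymptotic size. Let the observations obey the equation
\begin{equation}\label{model}
dy_t=\theta'\phi(t)\,dt+d\xi_t,\qquad 0\le t\le n,\quad y_0=0 .
\end{equation}
Here $n\ge1$ is an integer, the prime denotes transposition,
$\theta\in\bbr^p$ is unknown, and the components of
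$\phi=(\phi_1,\ldots,\phi_p)'$ are bounded one-periodic Borel functions,
orthonormal in $\cL_2[0,1]$. The noise is given by
\begin{equation}\label{noise}
d\xi_t=-b\,\xi_t\,dt+du_t,\qquad \xi_0=0,\qquad u_t=\sigma w_t+z_t,
\end{equation}
where $b\ge0$, $\sigma>0$, $w$ is a standard Brownian motion, and $z$ is an
independent centred pure jump L\'evy process whose L\'evy measure $\Pi$ is
symmetric, with
\[
\kappa=\int x^2\,\Pi(dx)<\infty .
\]
Nothing else is known about $b$, $\sigma$ and $\Pi$. In Pchelintsev (2011),
$b=-a$, $\sigma=\varrho_1$, and $z$ is a compound Poisson process with
intensity $\lambda$ and $\cN(0,\varrho_2^2)$ jumps, so that
$\kappa=\lambda\varrho_2^2$.

An estimate $\delta$ is compared with the least squares estimate (LSE)
$\hat\theta=n^{-1}\int_0^n\phi\,dy$ through
\[
R(\delta,\theta)=\E_\theta|\delta-\theta|^2,\qquad
\Delta(\delta,\theta)=R(\delta,\theta)-R(\hat\theta,\theta),
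\]
where $|\cdot|$ is the Euclidean norm. We call
$-\sup_{\theta\in\Theta}\Delta(\delta,\theta)$ the gain of $\delta$ on $\Theta$.

Theorem 3.1 of Pchelintsev (2011) states a gain
$[\sigma^2(p-1)\gamma_p/n]^2$ for an estimate
$(1-c/|\hat\theta|)\hat\theta$, where $p\ge2$, $\Theta$ is compact, and
$\gamma_p$ depends on $\Theta$ and on the noise intensity. That statement needs
a restriction on $b$; see Remark~\ref{rem:source}. Pchelintsev and
Pergamenshchikov (2017, Proposition 4.2 and Theorem 4.3) assume known bounds on
$b$ and on the intensities. For the trigonometric basis and sufficiently large
$p\ge7$ they obtain, on a ball of radius $r$, a gain of order
$[(p-6)/(rn)]^2$ as $n\to\infty$. For fixed $p$ and $\Theta$ these gains are
$O(n^{-2})$, while the risk of the LSE is typically of order $n^{-1}$.

Our main result is Theorem~\ref{th:main}. It gives one estimate $\theta^*$,
which uses no information on $\theta$, $b$, $\sigma$ or $\Pi$, with the
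following properties when $\kappa>0$.
\begin{itemize}
\item It has a positive gain on $\bbr^p$ for all $n\ge1$, $p\ge1$ and $b\ge0$.
For $n\ge4$ the gain is at least the fraction $c_0\kappa/(\sigma^2+\kappa)$ of
the risk of the LSE, with an absolute constant $c_0>0$.
\item If $b>0$ and the jumps have all moments, then on any set with non-empty
interior its gain is $1-O(n^{-1})$ times the largest gain of any estimate,
including those which use the true noise distribution.
\end{itemize}
The construction relies on continuous observation and on the symmetry of the
jumps. Both hold in Pchelintsev (2011), although some of the later papers cited
above dispense with them. If $\kappa=0$, then $\theta^*$ is the LSE.

It is well known that efficient drift estimates are obtained by separating the
jumps from the continuous part of the path (Mai 2014; Gloter et al.\ 2018). It
is also known that estimating the correlation parameter in generalized least
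squares affects the risk only at second order (Toyooka 1986). These results are
asymptotic. The difficulty here is to have exact domination as well: the effect
of a pulse on the LSE depends on $b$, which is unbounded and cannot be recovered
from a finite record.

Section~\ref{sec:2} constructs a preliminary estimate which dominates the LSE
for every $b$. In Section~\ref{sec:3} half of its gain is spent on moving it
towards an efficient estimate. Section~\ref{sec:4} proves the optimality of the
resulting gain, shows that no shrinkage of the LSE can reach it, and explains
why efficiency is claimed only for $b>0$. The auxiliary statements are proved
in the Appendix.

\section{On improved estimation by compensation of the pulses}\label{sec:2}

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and
norm of $\cL_2[0,n]$, and a dot for the time derivative. Put
$\Phi(t)=\int_0^t\phi(s)\,ds$ and $\mu=\Phi(1)$. Bessel's inequality gives
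$|\mu|\le1$, and $p-|\mu|^2=\int_0^1|\phi-\mu|^2dt$ is positive unless $p=1$ and
$\phi$ is constant.

The processes $y$ and $z$ have the same jumps. Since $\Pi$ is symmetric, $z_t$
is the a.s.\ limit of the sums of the jumps of $y$ on $[0,t]$ exceeding $1/j$ in
absolute value. Thus $z$, the continuous part $y^c=y-z$, the quadratic
variation $[y]_t=[u]_t=\sigma^2t+[z]_t$ and $\sigma$ are functions of the
observations. We compute integrals in $dz$ by the same truncation, and integrals
in $dy^c$ as a.s.\ limits of the integrals of the dyadic averages of the
integrand. All our statistics are then defined on a set of paths which has
probability one and is invariant under the shifts $y\mapsto y+c'\Phi$,
$c\in\bbr^p$. An estimate is called \emph{equivariant} if
$\delta(y+c'\Phi)=\delta(y)+c$ on this set.

For $\beta\ge0$ define
\[
G_\beta f(s)=\int_s^ne^{-\beta(t-s)}f(t)\,dt,\qquad
k_\beta=\phi-\beta G_\beta\phi,\qquad
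\tau_n(\beta)=\frac1{n^2}\int_0^n|k_\beta|^2dt .
\]
Note that $|k_\beta|\le2\sup|\phi|$. From $\xi_t=\int_0^te^{-b(t-s)}du_s$ and
Fubini's theorem,
\begin{equation}\label{lse}
\hat\theta-\theta=\frac1n\int_0^nk_b\,du,\qquad
R(\hat\theta,\theta)=(\sigma^2+\kappa)\,\tau_n(b).
\end{equation}
A pulse at time $t$ therefore adds $k_b(t)/n$ times its size to the error. We
estimate $b$ on the first part of the record and subtract the estimated effect
of the pulses on the second part.

Let $m=\lfloor n/2\rfloor$ if $n\ge2$. If $n=1$, fix any $m\in(0,1)$ with
$\int_m^1|\phi|^2dt>0$. Let $\|\cdot\|_m$ be the norm of $\cL_2[0,m]$, and let
$P_m$ be the orthogonal projection in that space onto the span of
$\Phi_1,\ldots,\Phi_p$. Set
\begin{equation}\label{pilot}
\check b=\frac{3\,[y]_m}{2\,\|y-P_my\|_m^2},\qquad
\check\theta=\hat\theta-\frac1n\int_{(m,n]}k_{\check b}(t)\,dz_t .
\end{equation}
Since $\sigma>0$, we have $0<\check b<\infty$ a.s. This is the usual moment
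estimate of $b$, multiplied by $3$. It is shift invariant, so $\check\theta$ is
equivariant.

The gain will be expressed through known continuous functions of $\beta\ge0$.
With $e_{\beta,s}(t)=e^{-\beta(t-s)}\mathbf 1_{\{t\ge s\}}$, put
\begin{gather*}
r_\beta(s)=\|e_{\beta,s}-P_me_{\beta,s}\|_m^2,\qquad
\rho(\beta)=\frac1m\int_0^mr_\beta(s)\,ds,\\
\chi(\beta)=\max\left\{\frac23\,\beta\rho(\beta),\
\frac{\rho^2(\beta)}{5n^2}\right\},\qquad
g_n(\beta)=\frac{\chi(\beta)}{n^2}\int_m^n|k_\beta|^2dt .
\end{gather*}
As $r_\beta(s)\le\|e_{\beta,s}\|_m^2$, one has
\begin{equation}\label{rbound}
r_\beta(s)\le m-s,\qquad 2\beta\, r_\beta(s)\le1,\qquad \rho(\beta)\le m/2 .
\end{equation}

\begin{theorem}\label{th:pilot}
In the model \eqref{model}--\eqref{noise}, for all $n\ge1$ and $p\ge1$,
\[
\sup_{\theta\in\bbr^p}\Delta(\check\theta,\theta)\le-\kappa\,g_n(b).
\]
\end{theorem}

\begin{proof}
We use only the following information on $\check b$, which is proved in the
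Appendix.

\begin{lemma}\label{le:moments}
The variable $X=1/\check b$ satisfies
\[
\E X=\tfrac23\rho(b),\qquad b\,\E X^2\le\E X,\qquad \E X^2\le\tfrac23m^2 .
\]
\end{lemma}

By \eqref{lse},
\begin{equation}\label{piloterror}
n(\check\theta-\theta)=\sigma\int_0^nk_b\,dw
+\int_0^n\bigl(k_b-k_{\check b}\mathbf 1_{(m,n]}\bigr)\,dz .
\end{equation}
The last integrand is bounded and predictable, because $\check b$ depends only
on the path up to time $m$. The It\^o isometry gives
\begin{equation}\label{isometry}
\Delta(\check\theta,\theta)=-\frac{\kappa}{n^2}
\left(\int_m^n|k_b|^2dt-\E\int_m^n|k_b-k_{\check b}|^2dt\right).
\end{equation}

If $F=G_\beta f$, then $f=\beta F-\dot F$ and $F(n)=0$. In particular
$\int_m^n|F|^2dt\le n^2\int_m^n|\dot F|^2dt$, and so
\[
\int_m^n|f|^2dt=\int_m^n\bigl(|\dot F|^2+\beta^2|F|^2\bigr)dt+\beta|F(m)|^2
\ge(\beta^2+n^{-2})\int_m^n|F|^2dt .
\]
The resolvent identity $G_b-G_\beta=(\beta-b)G_\beta G_b$ yields
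$k_b-k_\beta=(\beta-b)G_\beta k_b$. Taking $f=k_b$, we find that for every
$\beta\ge0$
\[
\int_m^n|k_b-k_\beta|^2dt\le\frac{(\beta-b)^2}{\beta^2+n^{-2}}\int_m^n|k_b|^2dt .
\]
Put $\beta=1/X$. By \eqref{isometry}, it remains to show that
$\E h\ge\chi(b)$, where
\[
h=1-\frac{(1-bX)^2}{1+V^2}=\frac{2bX-b^2X^2+V^2}{1+V^2},\qquad V=\frac Xn .
\]
The first expression gives $h\ge2bX-b^2X^2$, so Lemma~\ref{le:moments} implies
\[
\E h\ge b\,\E X=\tfrac23b\rho(b).
\]
If $b>1/(2n)$, this is at least $\rho(b)/(3n)\ge\rho^2(b)/(5n^2)$. If
$b\le1/(2n)$, the second expression for $h$ and the Cauchy--Schwarz inequality
give
\[
\E h\ge\frac34\,\E\frac{V^2}{1+V^2}\ge\frac34\,\frac{(\E V)^2}{1+\E V^2}
\ge\frac34\cdot\frac{4\rho^2(b)}{9n^2}\cdot\frac35=\frac{\rho^2(b)}{5n^2}.
\]
Thus $\E h\ge\chi(b)$ in both cases.
\end{proof}

The next bounds, also proved in the Appendix, describe the size of this gain.

\begin{proposition}\label{pr:g}
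Let $\beta\ge0$. For all $n\ge1$ we have $g_n(\beta)>0$ and
\begin{equation}\label{taulow}
\tau_n(\beta)\ge\frac{p-|\mu|^2}{(1+\beta)^2\,n}.
\end{equation}
For $n\ge2$,
\begin{equation}\label{gexplicit}
g_n(\beta)\ge\frac1{3\pi}\cdot\frac{\beta m}{\beta m+\pi(p+1)}\cdot
\frac{p-|\mu|^2}{(1+\beta)^2\,n}.
\end{equation}
There is an absolute constant $c_0>0$ such that, for $n\ge4$,
\begin{equation}\label{guniform}
g_n(\beta)\ge2c_0\,\tau_n(\beta).
\end{equation}
\end{proposition}

The proof gives the crude value $c_0=10^{-9}$. The point of \eqref{guniform}
is its uniformity in $\beta$, $n$, $p$ and $\phi$. Numerically,
\eqref{gexplicit} or the definition of $g_n$ is more informative.

\begin{remark}\label{rem:source}
Any positive bound for the gain has to depend on $b$. Indeed, $bG_b$ is an
approximate identity, so $\tau_n(b)\to0$ as $b\to\infty$, and the risk of the
LSE tends to zero. The bound in Theorem 3.1 of the preprint Pchelintsev (2011)
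does not depend on $b$ and hence cannot hold for all $b\ge0$. The same
observation contradicts the lower bound on the covariance in Lemma 5.4 there.
We do not use these statements.
\end{remark}

\section{Improved and efficient estimation in the Ornstein--Uhlenbeck--L\'evy
regression}\label{sec:3}

Put $\psi_\beta=\phi+\beta\Phi$. For each $\beta\ge0$, equations
\eqref{model}--\eqref{noise} give
\begin{equation}\label{white}
dy^c_t+\beta y_t\,dt=\theta'\psi_\beta(t)\,dt+(\beta-b)\xi_t\,dt+\sigma\,dw_t .
\end{equation}
Define
\begin{gather}
M_\beta=\int_0^n\psi_\beta\psi_\beta'\,dt
=nI_p+\beta\,\Phi(n)\Phi(n)'+\beta^2\int_0^n\Phi\Phi'dt,\label{M}\\
\tilde\theta(\beta)=M_\beta^{-1}\int_0^n\psi_\beta(t)\,(dy^c_t+\beta y_t\,dt).
\nonumber
\end{gather}
Each $\tilde\theta(\beta)$ is equivariant. At the true value,
$\tilde\theta(b)\sim\cN_p(\theta,\sigma^2M_b^{-1})$, with risk
\[
R_n^\circ=\sigma^2\tr M_b^{-1}.
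\]
We shall see in Section~\ref{sec:4} that $R_n^\circ$ is the minimax risk on
$\bbr^p$ when the noise distribution is known.

To test a value $\beta$, we use the observed pulses as an instrumental variable
in a statistic of the type of Anderson and Rubin (1949). Let $P$ be the
orthogonal projection in $\cL_2[0,n]$ onto the span $\cV$ of all $\phi_j$ and
$\Phi_j$. Set
\[
v_t=\int_0^te^{-(t-s)}dz_s,\qquad \bar v=v-Pv,\qquad
Z(\beta)=\frac1{\sigma\|\bar v\|}\int_0^n\bar v_t\,(dy^c_t+\beta y_t\,dt).
\]
The function $\bar v$ is orthogonal to $\cV$ and independent of $w$. Hence $Z$
is shift invariant, and \eqref{white} gives
\begin{equation}\label{Z}
Z(\beta)=Z(b)+(\beta-b)H,\qquad
H=\frac{\langle\bar v,\xi\rangle}{\sigma\|\bar v\|},\qquad
Law(Z(b)\,|\,z)=\cN(0,1).
\end{equation}
On the event $\bar v=0$ we put $Z\equiv0$ and $H=0$ instead. Let $\hat b$ be the
positive part of the root of the affine function $Z$, with $\hat b=0$ if $Z$ is
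constant.

We now move from $\check\theta$ towards $\tilde\theta(\hat b)$ as far as a
data-dependent tolerance allows. Limiting a move in order to protect the risk
is in the spirit of Efron and Morris (1971). Put
\[
\hat\kappa=\frac{[z]_n}{n},\qquad
T(\beta)=\frac14\,\hat\kappa\,g_n(\beta)\cosh Z(\beta),\qquad
\theta_\alpha=(1-\alpha)\check\theta+\alpha\,\tilde\theta(\hat b).
\]
Let $\alpha^*$ be the largest $\alpha\in[0,1]$ such that
\begin{equation}\label{safe}
|\theta_\alpha-\tilde\theta(\beta)|^2\le|\check\theta-\tilde\theta(\beta)|^2+T(\beta)
\qquad\text{for all }\beta\ge0,
\end{equation}
and define
\begin{equation}\label{star}
\theta^*=\theta_{\alpha^*}.
\end{equation}
The solutions $\alpha$ of \eqref{safe} form a closed interval containing $0$. By
continuity it suffices to check rational $\beta$, so $\alpha^*$ is measurable.
The estimate $\theta^*$ is computed from $\phi$ and the observed path alone.

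\begin{theorem}\label{th:main}
In the model \eqref{model}--\eqref{noise} the estimate \eqref{star} is unbiased
and its risk does not depend on $\theta$.

{\rm(i)} For all $n\ge1$, $p\ge1$ and $b\ge0$,
\[
\sup_{\theta\in\bbr^p}\Delta(\theta^*,\theta)\le-\frac{\kappa}{2}\,g_n(b),
\]
which is negative whenever $\kappa>0$. For $n\ge4$ and all $\theta\in\bbr^p$,
\[
\Delta(\theta^*,\theta)\le-\frac{c_0\,\kappa}{\sigma^2+\kappa}\,R(\hat\theta,\theta)
\le-\frac{c_0\,\kappa\,(p-|\mu|^2)}{(1+b)^2\,n}.
\]

{\rm(ii)} Let $b>0$, $\kappa>0$ and $\int|x|^q\,\Pi(dx)<\infty$ for all
$q\ge2$. Then there is a constant $C=C(\phi,b,\sigma,\Pi)$ such that, for all
$n\ge1$,
\[
\sup_{\theta\in\bbr^p}R(\theta^*,\theta)\le\Bigl(1+\frac Cn\Bigr)R_n^\circ .
\]
\end{theorem}

\begin{proof}
The proof uses three lemmas, which are established in the Appendix. The first
is a version of a risk decomposition known for Gaussian linear models (Kackar
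and Harville 1984; see also Toyooka and Kariya 1986).

\begin{lemma}\label{le:pyth}
Every equivariant estimate $\delta$ satisfies
\[
R(\delta,\theta)=R_n^\circ+\E|\delta-\tilde\theta(b)|^2 .
\]
In particular, $\tau_n(\beta)\ge\tr M_\beta^{-1}$ for all $\beta\ge0$.
\end{lemma}

The statistics $\hat b$, $T(\beta)$ and $\alpha^*$ are shift invariant. Thus
$\theta^*$ is equivariant and has constant risk. Apply Lemma~\ref{le:pyth} to
$\theta^*$ and $\check\theta$, and use \eqref{safe} with $\beta=b$. Since
$\E(\cosh Z(b)\,|\,z)\le\sqrt e<2$ and $\E\hat\kappa=\kappa$, we get
\[
R(\theta^*,\theta)-R(\check\theta,\theta)\le\E\,T(b)\le\frac\kappa2\,g_n(b).
\]
Part (i) now follows from Theorem~\ref{th:pilot}, Proposition~\ref{pr:g} and
\eqref{lse}. Moreover $\theta^*(-y)=-\theta^*(y)$, and $-\xi$ has the same law
as $\xi$. So $\theta^*-\theta=\theta^*(\xi)$ has mean zero.

For (ii), let $f_1,\ldots,f_d$, $d\le2p$, be an orthonormal basis of $\cV$ and put
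\[
W=\sum_{i=1}^df_i\int_0^nf_i\,dw,\qquad \zeta=\sigma\|W\|+b\,\|P\xi\| .
\]

\begin{lemma}\label{le:lip}
If $b>0$, then a.s., for all $\beta\ge0$ and $\gamma\in[b/2,3b/2]$,
\[
|\tilde\theta(\beta)-\tilde\theta(\gamma)|^2\le
81\,b^{-2}\zeta^2\,(\beta-\gamma)^2\,\tr M_\beta^{-1}.
\]
\end{lemma}

\begin{lemma}\label{le:event}
Under the conditions of {\rm(ii)}, all moments of $\zeta$, $T(b)$ and
$|\check\theta-\tilde\theta(b)|$ are bounded in $n$. For some $c_1>0$ the event
\[
\Omega_n=\bigl\{\hat\kappa\ge\kappa/2,\ \ H\ge c_1\sqrt n,\ \
|Z(b)|\le n^{1/4},\ \ \zeta\le n^{1/4}\bigr\}
\]
satisfies $\Pb(\Omega_n^c)=O(n^{-q})$ for every $q>0$.
\end{lemma}

It suffices to consider large $n$. On $\Omega_n$ the root $b-Z(b)/H$ of $Z$ then
lies in $[b/2,3b/2]$. It therefore equals $\hat b$, and
$Z(\beta)=(\beta-\hat b)H$. From $\cosh x\ge x^2/2$, \eqref{guniform} and
Lemma~\ref{le:pyth} we obtain on $\Omega_n$, for all $\beta\ge0$,
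\[
T(\beta)\ge\tfrac18\,c_0c_1^2\kappa\,n\,(\beta-\hat b)^2\tr M_\beta^{-1}.
\]
On the same event Lemma~\ref{le:lip} gives
\[
|\tilde\theta(\hat b)-\tilde\theta(\beta)|^2\le
81\,b^{-2}\sqrt n\,(\beta-\hat b)^2\tr M_\beta^{-1}.
\]
Hence, once $n$ exceeds a non-random threshold, $\alpha=1$ satisfies
\eqref{safe} on $\Omega_n$, and $\theta^*=\tilde\theta(\hat b)$ there. Applying
Lemma~\ref{le:lip} with $\beta=b$ and $\gamma=\hat b$, we find
\[
\E\,\mathbf 1_{\Omega_n}|\theta^*-\tilde\theta(b)|^2
\le\frac{81\,\E\,\zeta^2Z^2(b)}{b^2c_1^2\,n}\,\tr M_b^{-1}=O(R_n^\circ/n).
\]
On the complement we use \eqref{safe} with $\beta=b$, the Cauchy--Schwarz
inequality and Lemma~\ref{le:event}:
\[
\E\,\mathbf 1_{\Omega_n^c}|\theta^*-\tilde\theta(b)|^2
\le\E\,\mathbf 1_{\Omega_n^c}\bigl(|\check\theta-\tilde\theta(b)|^2+T(b)\bigr)
=O(n^{-4}).
\]
By \eqref{M}, $\tr M_b=O(n^3)$, so this term is also $O(R_n^\circ/n)$.
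Lemma~\ref{le:pyth} completes the proof.
\end{proof}

\begin{remark}
The improvement in (ii) goes beyond the removal of the pulses. For $p=1$ and
$\phi(t)=\sqrt2\sin2\pi t$,
\[
nR(\hat\theta,\theta)\to\frac{4\pi^2(\sigma^2+\kappa)}{4\pi^2+b^2},\qquad
nR(\theta^*,\theta)\to\frac{4\pi^2\sigma^2}{4\pi^2+3b^2}.
\]
For $\phi\equiv1$ even the rate changes:
$R(\hat\theta,\theta)\sim(\sigma^2+\kappa)/(2bn^2)$, whereas
$R(\theta^*,\theta)\sim3\sigma^2/(b^2n^3)$.
\end{remark}

\section{Limits of improved estimation}\label{sec:4}

We first compare $\theta^*$ with estimates that may depend on $\Theta$ and on
the true $b$, $\sigma$ and $\Pi$. Let
\[
\Gamma_n(\Theta)=-\inf_\delta\sup_{\theta\in\Theta}\Delta(\delta,\theta)
\]
be the largest gain available to them.

\begin{proposition}\label{pr:lower}
Let $\Theta$ contain a cube with side $2l$, and put $J=\pi^2/l^2$.

{\rm(i)} Every estimate satisfies
$\sup_{\theta\in\Theta}R(\delta,\theta)\ge(1-J\sigma^2/n)R_n^\circ$. In
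particular, $R_n^\circ$ is the minimax risk on $\bbr^p$.

{\rm(ii)} Let $z$ be a compound Poisson process with centred Gaussian jumps.
Every function of $\hat\theta$ and the jump times has gain at most $Cn^{-2}$ on
$\Theta$, where $C$ depends only on $l$, $\phi$, $\sigma$ and $\Pi$.
\end{proposition}

\begin{proof}
On the cube, with centre $\theta^0$, take the prior density
$\prod_jl^{-1}\cos^2(\pi(\theta_j-\theta_j^0)/(2l))$. Its Fisher information is
$JI_p$. For an observation with law $\cN_p(\theta,D)$, $D>0$, the van Trees
inequality (Van Trees 1968; Gill and Levit 1995) bounds the Bayes risk from
below by
\begin{equation}\label{vt}
\tr(D^{-1}+JI_p)^{-1}\ge\tr D-J\tr D^2 .
\end{equation}

For known $b$, observing $y$ is equivalent to observing $z$ and
$y^c_t+b\int_0^ty_s\,ds$. By \eqref{white} the latter is the signal
$\theta'\psi_b$ in Gaussian white noise, while $z$ is independent of it and has
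a law free of $\theta$. So $\tilde\theta(b)$ is sufficient. Apply \eqref{vt}
with $D=\sigma^2M_b^{-1}\le\sigma^2n^{-1}I_p$ to get the inequality in (i).
Letting $l\to\infty$ gives the minimax assertion.

In (ii), conditionally on the jump times, $\hat\theta$ is Gaussian with mean
$\theta$ and some covariance $D>0$. Here $\E\tr D=R(\hat\theta,\theta)$ and
\[
\E\tr D^2\le\E(\tr D)^2\le\E|\hat\theta-\theta|^4=O(n^{-2}),
\]
by \eqref{lse} and inequality \eqref{kunita} below. Apply \eqref{vt}
conditionally and take the expectation.
\end{proof}

\begin{corollary}\label{co:opt}
Under the conditions of Theorem~{\rm\ref{th:main}(ii)}, for every $\Theta$ with
non-empty interior there is a constant $C$ such that, for all $n\ge1$,
\[
\sup_{\theta\in\bbr^p}\Delta(\theta^*,\theta)\le-\Bigl(1-\frac Cn\Bigr)\Gamma_n(\Theta).
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{th:main}(ii) and Proposition~\ref{pr:lower}(i), the gain of
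$\theta^*$ is at least $\Gamma_n(\Theta)-O(R_n^\circ/n)$. By \eqref{lse} and
Lemma~\ref{le:pyth},
$\Gamma_n(\Theta)\ge R(\hat\theta,\theta)-R_n^\circ\ge\kappa R_n^\circ/\sigma^2$.
\end{proof}

For $b=0$ we have $\Gamma_n(\bbr^p)=\kappa p/n$. So the factor $\kappa$ in
Theorem~\ref{th:main}(i) is necessary, and for $n\ge4$ that theorem gives the
optimal gain at $b=0$ up to the absolute factor $c_0$. Full efficiency at $b=0$
is in general incompatible with domination.

\begin{proposition}\label{pr:zero}
Let $p=1$ and $\phi\equiv1$, and fix $\sigma$ and $\Pi$ with $\kappa>0$. Suppose
that estimates $\delta_n$, not depending on $b$, satisfy
$\limsup_nn\sup_{\theta\in\bbr}R(\delta_n,\theta)\le\sigma^2$ when $b=0$. Then,
for $b=2/n$,
\[
\liminf_{n\to\infty}\ n\sup_{\theta\in\bbr}\Delta(\delta_n,\theta)\ge\kappa e^{-2}>0 .
\]
\end{proposition}

\begin{proof}
Let $b=0$ and give $\theta$ the prior $\cN(0,1)$. The Bayes estimate is
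$n\tilde\theta(0)/(n+\sigma^2)$, where $\tilde\theta(0)=y^c_n/n$, and its Bayes
risk is $\sigma^2/(n+\sigma^2)$. The Bayes risks of $\delta_n$ and
$\tilde\theta(0)$ exceed this by $o(1/n)$, so their mean square distances from
the Bayes estimate are $o(1/n)$. Hence there are $\theta_n$ such that
\begin{equation}\label{close}
\sqrt n\,(\delta_n-\tilde\theta(0))\to0
\end{equation}
in probability under the laws $\Pb_n^0$ with parameters $\theta_n$ and $b=0$.

Let $\Pb_n^1$ correspond to $\theta_n$ and $b=2/n$. By Girsanov's theorem,
applied conditionally on $z$, its Kullback--Leibler divergence from $\Pb_n^0$ is
\[
K_n=\frac{b^2}{2\sigma^2}\int_0^n\E_n^1\xi_t^2\,dt\le\frac{\sigma^2+\kappa}{\sigma^2}.
\]
Since $\Pb_n^1(A)\ln(1/\Pb_n^0(A))\le K_n+\ln2$ for any event $A$, relation
\eqref{close} also holds under $\Pb_n^1$. Under these laws, by the central limit
theorem, $\sqrt n(\tilde\theta(0)-\theta_n)=(\xi_n-z_n)/\sqrt n$ converges in
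distribution to a centred normal variable with variance
\[
\sigma^2\int_0^1e^{-4s}ds+\kappa\int_0^1(1-e^{-2s})^2ds
=(\sigma^2+\kappa)\int_0^1e^{-4s}ds+\kappa e^{-2}.
\]
The first term on the right equals $nR(\hat\theta,\theta_n)$. The assertion
follows from Fatou's lemma.
\end{proof}

\section{Appendix}\label{sec:5}

\subsection{Proof of Lemma \ref{le:moments}}

Let $\cG$ be generated by the times and absolute sizes of the jumps of $z$.
Given $\cG$, their signs are independent and uniform on $\{-1,1\}$. For bounded
non-random $f$, the integral $\eta=\int_0^mf\,du$ is thus conditionally the sum
of a centred Gaussian variable and an independent Rademacher series. Therefore
\begin{equation}\label{khin}
\E(\eta^2|\cG)=\int_0^mf^2\,d[u],\qquad \E(\eta^4|\cG)\le3\,\bigl(\E(\eta^2|\cG)\bigr)^2 .
\end{equation}

Let $(h_i)$ be an orthonormal basis of the kernel of $P_m$. Then
$Q=\|y-P_my\|_m^2=\sum_i\eta_i^2$, where
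\[
\eta_i=\int_0^mh_i\xi\,dt=\int_0^m\Bigl(\int_0^mh_i\,e_{b,s}\,dt\Bigr)du_s .
\]
By \eqref{khin}, Parseval's identity and the conditional Minkowski inequality,
\[
\E(Q|\cG)=\int_0^mr_b\,d[u],\qquad \E(Q^2|\cG)\le3\,\bigl(\E(Q|\cG)\bigr)^2 .
\]
Now $X=2Q/(3[u]_m)$ and $[u]$ is $\cG$-measurable. With
$\bar r=[u]_m^{-1}\int_0^mr_b\,d[u]$ we get
\[
\E(X|\cG)=\tfrac23\bar r,\qquad \E(X^2|\cG)\le2\bar r\,\E(X|\cG).
\]
The increments of $[u]$ over disjoint intervals of equal length are
exchangeable. Hence $\E([u]_t/[u]_m)=t/m$ for rational $t/m$, and by
monotonicity for all $t\le m$. It follows that $\E\bar r=\rho(b)$, which is the
first assertion. The other two follow from $2b\bar r\le1$, $\bar r\le m$ and
$\rho(b)\le m/2$; see \eqref{rbound}. \qed

\subsection{Proof of Proposition \ref{pr:g}}

\emph{Lower bounds for $\rho$.} On $\cL_2[0,m]$ let
$Kf(t)=\int_0^te^{-\beta(t-s)}f(s)\,ds$. Then $m\rho(\beta)$ is the squared
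Hilbert--Schmidt norm of $(I-P_m)K$. For $i\ge1$ put
\[
s_i(t)=\sqrt{2/m}\,\sin(\pi it/m),\qquad
\nu_i=(\beta^2+\pi^2i^2/m^2)^{-1}\ge(\beta+\pi i/m)^{-2}.
\]
The functions $\sqrt{\nu_i}(\dot s_i+\beta s_i)$ are orthonormal, and $K$ maps
them to $\sqrt{\nu_i}\,s_i$. Thus
\begin{equation}\label{hs}
m\rho(\beta)\ge\sum_{i\ge1}\nu_i\bigl(1-\|P_ms_i\|_m^2\bigr).
\end{equation}
The $\nu_i$ decrease and $\sum_i\|P_ms_i\|_m^2\le p$, so this sum is at least
$\sum_{i>p}\nu_i$. Comparison with an integral gives
\begin{equation}\label{rho1}
\rho(\beta)\ge\frac{m}{\pi(\beta m+\pi(p+1))}.
\end{equation}

Now let $n\ge4$, so that $m\ge2$ is an integer and $m\ge n/3$. Let
$\mathcal I$ be the set of numbers $2j$, $j\ge1$, with $j$ not divisible by $m$.
For $i\in\mathcal I$, the function $s_i$ is orthogonal on $[0,m]$ to all
one-periodic functions. Since $\Phi(t)-\mu t$ is one-periodic, the range of
$P_m$ lies in the orthogonal sum of the one-periodic functions and a
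one-dimensional space. Consequently
$\sum_{i\in\mathcal I}\|P_ms_i\|_m^2\le1$. For each $j\ge1$, at least one of
$4j$ and $4j+2$ belongs to $\mathcal I$. Restricting \eqref{hs} to $\mathcal I$,
we obtain
\[
\rho(\beta)\ge\frac1m\sum_{i\in\mathcal I\setminus\{2\}}\nu_i
\ge\frac1m\sum_{j\ge1}\nu_{4j+2}\ge\frac{m}{4\pi(\beta m+6\pi)}.
\]
So $\beta\rho(\beta)\ge1/250$ if $\beta m\ge1$, and $\rho(\beta)\ge n/750$ if
$\beta m\le1$. In both cases
\begin{equation}\label{chi}
\chi(\beta)\ge(5\cdot750^2)^{-1}.
\end{equation}

\emph{Lower bounds for $k_\beta$.} Put $F=G_\beta\phi$. Then
$k_\beta=-\dot F$, $\phi=k_\beta+\beta F$ and $F(n)=0$. If $k_\beta$ vanished
a.e.\ on $(m,n)$, so would $F$ and $\phi$, contrary to the choice of $m$.
Together with \eqref{rho1} this proves $g_n(\beta)>0$.

Let $U(t)=\Phi(t)-\mu t$. This periodic function vanishes at the integers, and
$|U|^2\le\int_0^1|\dot U|^2dt=p-|\mu|^2$. For an integer $0\le j<n$,
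integration by parts gives
\[
(n-j)(p-|\mu|^2)=\int_j^n\phi'\dot U\,dt=\int_j^nk_\beta'(\dot U+\beta U)\,dt .
\]
By the Cauchy--Schwarz inequality,
\[
\int_j^n|k_\beta|^2dt\ge\frac{(n-j)(p-|\mu|^2)}{(1+\beta)^2}.
\]
The case $j=0$ is \eqref{taulow}. The case $j=m$, with \eqref{rho1} and
$n-m\ge n/2$, gives \eqref{gexplicit}.

\emph{Proof of \eqref{guniform}.} Let $n\ge4$ and
$j=\lfloor(n-m)/2\rfloor\ge1$, so that $n\le6j$. Extend $\phi$ periodically and
define $k_\beta(t)$ for all $t\le n$ by the same formula. By periodicity,
\[
k_\beta(t)-k_\beta(t-j)=\beta e^{\beta t}\int_n^{n+j}e^{-\beta s}\phi(s)\,ds,
\]
and the length of this vector is non-decreasing in $t$. Let $N_i$ be the
$\cL_2$ norm of $k_\beta$ on the block $[n-ij,\,n-(i-1)j]$. The norm of the above
difference is at most $N_1+N_2$ on the first block, and hence on every block.
Thus $N_{i+1}\le N_i+N_1+N_2$, and $N_i\le(i-1)(N_1+N_2)$ for $i\ge2$. It follows
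that
\[
\int_0^n|k_\beta|^2dt\le\sum_{i=1}^6N_i^2\le56(N_1+N_2)^2\le112\int_m^n|k_\beta|^2dt .
\]
Combining this with \eqref{chi}, we get \eqref{guniform} with $c_0=10^{-9}$. \qed

\subsection{Proof of Lemma \ref{le:pyth}}

Let $\epsilon=\tilde\theta(b)-\theta=\sigma M_b^{-1}\int_0^n\psi_b\,dw$, and let
$\xi^w_t=\sigma\int_0^te^{-b(t-s)}dw_s$ be the Gaussian part of $\xi$. Since
$\psi_b=\dot\Phi+b\Phi$,
\[
\E\,\epsilon\,\xi^w_t=\sigma^2M_b^{-1}\int_0^te^{-b(t-s)}\psi_b(s)\,ds
=\sigma^2M_b^{-1}\Phi(t)=\E\,\epsilon\epsilon'\Phi(t).
\]
The jointly Gaussian objects $\epsilon$ and $\xi^w-\epsilon'\Phi$ are therefore
independent, and the pair is independent of $z$. So $\epsilon$ is independent of
the residual path $y-\tilde\theta(b)'\Phi=\xi-\epsilon'\Phi$. By equivariance,
$\delta-\tilde\theta(b)$ is the value of $\delta$ at this path. Since
$\E\epsilon=0$ and $\E|\epsilon|^2=R_n^\circ$, the identity follows. For the
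last assertion, apply it to $\hat\theta$ in the model with $b=\beta$,
$\sigma=1$ and $\kappa=0$. \qed

\subsection{Proof of Lemma \ref{le:lip}}

Define linear maps $\bbr^p\to\cV$ by $A_\beta c=c'\psi_\beta$ and $Bc=c'\Phi$.
Then $A_\beta-A_\gamma=(\beta-\gamma)B$. By \eqref{M}, $\|A_\beta c\|$ is
non-decreasing in $\beta$ and $\beta\|Bc\|\le\|A_\beta c\|$. Put
\[
x_\beta=\sigma W+(\beta-b)P\xi,\qquad \epsilon_\beta=\tilde\theta(\beta)-\theta .
\]
By \eqref{white}, $A_\beta\epsilon_\beta$ is the orthogonal projection of
$x_\beta$ onto the range of $A_\beta$. Let $c=\epsilon_\beta-\epsilon_\gamma$
and $x^\perp=x_\gamma-A_\gamma\epsilon_\gamma$. Since $x^\perp$ is orthogonal to
$A_\gamma c$,
\begin{align*}
\|A_\beta c\|^2&=\langle A_\beta c,\,x_\beta-A_\beta\epsilon_\gamma\rangle
=\langle A_\beta c,\,x^\perp+(\beta-\gamma)(P\xi-B\epsilon_\gamma)\rangle\\
&=(\beta-\gamma)\bigl(\langle Bc,x^\perp\rangle
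+\langle A_\beta c,\,P\xi-B\epsilon_\gamma\rangle\bigr).
\end{align*}
Here $\|x^\perp\|\le\|x_\gamma\|$ and
$\gamma\|B\epsilon_\gamma\|\le\|x_\gamma\|$. For $\beta\ge\gamma/2$ we also have
$\|Bc\|\le2\|A_\beta c\|/\gamma$, and therefore
\begin{equation}\label{pert}
\|A_\beta c\|\le|\beta-\gamma|\bigl(4\|x_\gamma\|/\gamma+\|P\xi\|\bigr).
\end{equation}
For $\beta<\gamma/2$, monotonicity gives
\[
\|A_\beta c\|\le\|A_\beta\epsilon_\beta\|+\|A_\gamma\epsilon_\gamma\|
\le2\|x_\gamma\|+|\beta-\gamma|\,\|P\xi\|,
\]
and \eqref{pert} holds again. If $|\gamma-b|\le b/2$, then
$\|x_\gamma\|\le\zeta$, so the last factor in \eqref{pert} is at most
$9\zeta/b$. It remains to note that
$|c|^2\le\tr M_\beta^{-1}\,\|A_\beta c\|^2$. \qed

\subsection{Proof of Lemma \ref{le:event}}

Let $q\ge2$, let $L$ be a L\'evy martingale with finite $q$-th moment, and let
$f$ be predictable. The inequalities of Burkholder and Kunita (Applebaum 2009,
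Section 4.4) give
\begin{equation}\label{kunita}
\E\Bigl|\int_0^tf\,dL\Bigr|^q\le
C\,\E\Bigl(\int_0^tf^2ds\Bigr)^{q/2}+C\,\E\int_0^t|f|^qds,
\end{equation}
where $C$ depends only on $q$ and the law of $L$. We apply this to $u$, $z$,
$w$ and $[z]_t-\kappa t$. Write $\eta_n=O_*(a_n)$ if all moments of
$\eta_n/a_n$ are bounded in $n$.

First, all moments of $\xi_t$ and $v_t$ are bounded in $t$, and
$[z]_n=\kappa n+O_*(\sqrt n)$. By \eqref{rbound}, $\chi\le1$, so $g_n(b)$ is
bounded and \eqref{Z} gives $T(b)=O_*(1)$. From \eqref{piloterror} and
$M_b\ge nI_p$ we get $|\check\theta-\tilde\theta(b)|=O_*(1)$.

Next, for non-random $f$ with $\|f\|=1$,
\[
\langle f,\xi\rangle=\int_0^nG_bf\,du,\qquad \|G_bf\|\le1/b,\qquad
\sup|G_bf|\le(2b)^{-1/2}.
\]
As $\dim\cV\le2p$, inequality \eqref{kunita} shows that $\|P\xi\|=O_*(1)$. In
the same way $\|Pv\|=O_*(1)$. Since $\|W\|^2$ is chi-square with at most $2p$
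degrees of freedom, $\zeta=O_*(1)$.

Finally, It\^o's product formula gives
\begin{align*}
(1+b)\langle v,\xi\rangle&=[z]_n-v_n\xi_n+\int_0^nv_{t-}\,du_t+\int_0^n\xi_{t-}\,dz_t,\\
2\|v\|^2&=[z]_n-v_n^2+2\int_0^nv_{t-}\,dz_t .
\end{align*}
The stochastic integrals are $O_*(\sqrt n)$ by \eqref{kunita} and Jensen's
inequality. Using
$\langle\bar v,\xi\rangle=\langle v,\xi\rangle-\langle Pv,P\xi\rangle$, we obtain
\[
\langle\bar v,\xi\rangle=\frac{\kappa n}{1+b}+O_*(\sqrt n),\qquad
\|\bar v\|^2\le\|v\|^2=\frac{\kappa n}{2}+O_*(\sqrt n).
\]
By Markov's inequality, each of the inequalities
\begin{gather*}
\hat\kappa\ge\frac\kappa2,\qquad
\langle\bar v,\xi\rangle\ge\frac{\kappa n}{2(1+b)},\qquad
\|\bar v\|^2\le\kappa n,\\
|Z(b)|\le n^{1/4},\qquad\zeta\le n^{1/4}
\end{gather*}
fails with probability $O(n^{-q})$ for every $q$. This proves the lemma with
$c_1=\sqrt\kappa/(2\sigma(1+b))$. \qed

\end{document}
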